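# THE GAP BETWEEN CROSS-VALIDATION AND VAPNIK BOUNDS FOR EVERY NUMBER OF FOLDS

Claude

*Autonomous unpublished manuscript*

**Keywords:** Statistical learning theory, Cross-validation, Vapnik bounds, Empirical risk minimization, Number of folds.

**Abstract:** Klęsk (2011) bounded the difference between the Vapnik bound $V$ and the result $C$ of $n$-fold cross-validation, for empirical risk minimization over $N$ classifiers on $I$ data points. Both the accuracy and the confidence of his bound deteriorate as $n$ grows.

We prove a stronger bound and find how the difference depends on $n$. Let $\eta$ be the failure probability and $\nu=(\ln N/\eta)^2$. The part of $C$ that is due to retraining decays exponentially in $n/\nu$. When $n$ passes a threshold of order $\nu\ln\nu$, which does not depend on $I$, it drops from order $1/\sqrt I$ to $O(\nu/I)$. This holds for every distribution and every way of breaking ties. Examples show that the decay, the threshold and the final rate are optimal up to absolute constants, and that the result fails for real-valued losses.

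## 1 INTRODUCTION AND NOTATION

Computing the Vapnik bound takes one run of the learning machine, and cross-validation takes $n$ runs. Klęsk (2011) asked how well the first quantity predicts the second. For a set of $N$ indicator functions, put

$$p=\sqrt{\frac{\ln N-\ln\eta}{2I}},\qquad \sigma=\sqrt{\frac{-\ln\eta}{2I}},\qquad V=R_{\rm emp}(\omega_I)+p,$$

where $R_{\rm emp}(\omega_I)$ is the minimal empirical risk. His Theorem 1 states that, with probability at least $(1-2\eta)^n-\eta$,

$$|V-C|\le\Big(2\sqrt{\tfrac n{n-1}}+1\Big)p+\Big(\sqrt n+\sqrt{\tfrac n{n-1}}\Big)\sigma. \tag{1}$$

The closest related results are the *sanity-check bounds*. Kearns and Ron (1999) observed that the leave-one-out error of an empirical risk minimizer is never below its training error, and combined this with Markov's inequality. Cornec (2010) treated general cross-validation schemes. His bound is the better of a Hoeffding-type and a Markov-type estimate, and it is the strongest distribution-free deviation bound for general $n$ that we know of in the literature. In our setting these methods give accuracy of order

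$$\min\Big\{\sqrt{(\ln N+n\ln(1/\eta))/I},\ \ \eta^{-1}\sqrt{\ln N/I}\Big\}. \tag{2}$$

In the other direction, Nachum, Urbanke and Weinberger (2025; 2026) used near-ties of the majority rule to bound the worst-case mean squared error of cross-validation below by order $\sqrt n/I$. Caponnetto and Rakhlin (2006) showed that almost-minimizers of empirical risk over a Donsker class are asymptotically close to one another. Our auxiliary Lemmas 3 and 4 are finite-sample statements of that kind.

Our results differ from these in the following ways:

- the new bound improves (1) in both accuracy and confidence, for all $N$, $I$ and $n$;
- neither (1) nor (2) decreases to zero with $n$ on the scale $1/\sqrt I$, whereas our bound on the effect of retraining does, and it reaches order $1/I$ with a number of folds independent of $I$;
- for $n\ge\eta^{-2}\ln N$ we give lower bounds of the same form, jointly in $N$, $n$ and $\eta$;
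- we assume no margin condition, no stability, and no uniqueness of the best function.

### 1.1 Notation Related to the Learning Machine

The points $\mathbf z_1,\mathbf z_2,\dots$ are i.i.d. The first $I$ of them form the data set, and later ones appear only in proofs.

- The error functions are $Q_j(\mathbf z)=Q(\mathbf z,\omega_j)\in\{0,1\}$, $j=1,\dots,N$, where $N\ge2$ and repetitions are allowed. The true risk is $R(j)=EQ_j$.
- Throughout, $0<\eta<1/3$, $L=\ln N$ and $\nu=(L/\eta)^2$.
- We write $S_t(f)=\sum_{s\le t}f(\mathbf z_s)$. The smallest index minimizing $S_t(Q_j)$ is $J_t$. It is a symmetric function of $\mathbf z_1,\dots,\mathbf z_t$, and $R_{\rm emp}(\omega_I)=S_I(Q_{J_I})/I$.
- For two indices, $f_{ij}=Q_i-Q_j$, $\mu_{ij}=Ef_{ij}$ and $\delta_{ij}=E|f_{ij}|=Ef_{ij}^2$. We drop the subscripts when the pair is clear.
- The letters $K$ and $c$ denote positive absolute constants, which may change from line to line.

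Besides textbook inequalities we use three facts.

**(F1)** If $\lambda>0$ and $Ee^{\lambda X_j}\le e^a$ for all $j\le N$, then $E\max_jX_j\le(L+a)/\lambda$, by Jensen's inequality.

**(F2)** The expectation of a convex function of a sum sampled without replacement is at most its expectation under sampling with replacement (Hoeffding, 1963, Theorem 4).

**(F3)** If $X_1,X_2,\dots$ are the partial sums of i.i.d. steps in $\{-1,0,1\}$, then $P(X_1>0,\dots,X_r>0)=E(X_r)_+/r$. This is the ballot theorem (Takács, 1967).

### 1.2 Notation Related to the Folds

Let $n\ge2$ divide $I$, and put $m=I/n$ and $I'=I-m$. The testing sets $T_1,\dots,T_n\subset\{1,\dots,I\}$ have size $m$ and are chosen independently of the data. We cover two schemes. In the *non-stratified* scheme, used in (1), they are independent and uniformly random. In the *classical* scheme they form a partition.

Let $R'_k$ and $R''_k$ be the training and testing errors in fold $k$. The machine returns a minimizer $w_k$ of $R'_k$. It may break ties by any rule that uses the training data and independent randomness. Then $C=\frac1n\sum_kR''_k(w_k)$. Define

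$$g_k=\sum_{s\in T_k}f_{w_kJ_I}(\mathbf z_s),\qquad G=\frac1I\sum_{k=1}^ng_k,\qquad \xi=\frac1n\sum_{k=1}^nR''_k(J_I)-R_{\rm emp}(\omega_I),$$

so that

$$C-(V-p)=G+\xi. \tag{3}$$

The term $G$ is the effect of retraining. The term $\xi$ comes only from testing some points more often than others, and it is zero in the classical scheme.

## 2 THE GAP FOR A FINITE SET OF APPROXIMATING FUNCTIONS

### 2.1 Classification Learning Task

**Theorem 1.** *There is an absolute constant $K_0$ with the following property. Let $\Psi=\min\{\Psi_1,\Psi_2,\Psi_3\}$, where*

$$\Psi_1=\sqrt{\tfrac n{n-1}}\,p+\sqrt n\,\sigma,\qquad \Psi_2=\frac1\eta\sqrt{\frac{\ln N}{2I'}},$$

$$\Psi_3=\frac{K_0\nu}{I}+K_0\Psi_2\exp\Big(-\frac n{K_0\nu}\Big)\mathbf 1\{n\le K_0\nu\ln(e\nu)\}.$$

*Then for every set of $N$ indicator functions, every distribution and both schemes,*

$$P\big(-\sigma\le C-(V-p)\le\sigma+\Psi\big)\ge1-3\eta. \tag{4}$$

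*In the classical scheme, both terms $\sigma$ displayed in (4) can be omitted.*

**Remark 1.** Inequality (4) gives $|V-C|\le\sigma+\max\{p,\Psi-p\}$. Since $\Psi\le\Psi_1$, this is always smaller than the bound in (1). Also $1-3\eta>(1-2\eta)^n-\eta$.

**Remark 2.** The terms $\Psi_1$ and $\Psi_2$ are explicit versions of (2), and we obtain them by the methods of Kearns and Ron (1999) and Cornec (2010). The new term is $\Psi_3$. We have not optimized $K_0$, and the value given by the proof is large.

We split Theorem 1 into two statements.

**Theorem 2.** *Always $G\ge0$. Each of the events $G>\Psi_2$, $\xi>\sigma$ and $\xi<-\sigma$ has probability at most $\eta$. With probability at least $1-2\eta$,*

$$C-(V-p)\le\Psi_1-\xi/(n-1). \tag{5}$$

**Theorem 3.** *With probability at least $1-\eta$, we have $G\le\Psi_3$.*

These imply Theorem 1, because the numbers $\Psi_i$ are not random. If $\Psi=\Psi_1$, combine (3), (5) and $\xi\ge-\sigma$. Otherwise combine (3), $0\le G\le\Psi$ and $|\xi|\le\sigma$.

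***Proof of Theorem 2.*** We begin with a bound in expectation.

**Lemma 1.** *Let $1\le t<u$, and let $w$ be a minimizer of $S_t(Q_j)$ chosen without using later points. Put $Y=\sum_{s=t+1}^uf_{wJ_u}(\mathbf z_s)$. Then*

$$Y\ge S_u(f_{wJ_u})\ge0,\qquad EY\le(u-t)\sqrt{L/(2t)}.$$

*Proof.* The first claim holds because $S_t(f_{wJ_u})\le0\le S_u(f_{wJ_u})$. By symmetry, $EQ_{J_u}(\mathbf z_s)$ is the same for all $s\le u$. It therefore equals $ES_t(Q_{J_u})/t$, which is at least $ES_t(Q_w)/t$. Hence

$$EY\le(u-t)\,E\max_j\big[R(j)-S_t(Q_j)/t\big].$$

Hoeffding's lemma and (F1) finish the proof. □

Lemma 1 gives $g_k\ge0$ and $EG\le\eta\Psi_2$, so $P(G>\Psi_2)\le\eta$. In the non-stratified scheme the testing sets are independent given the data. By (F2) and Hoeffding's lemma, $Ee^{\lambda\xi}\le e^{\lambda^2/(8I)}$ for all real $\lambda$, which gives both bounds on $\xi$.

For (5), put $A_k=R''_k(w_k)-R(w_k)$ and $A'_k=R(w_k)-R'_k(w_k)$. For $\lambda>0$,

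$$Ee^{\lambda A_k}\le e^{\lambda^2/(8m)},\qquad Ee^{\lambda A'_k}\le Ne^{\lambda^2/(8I')}.$$

By convexity the averages over $k$ satisfy the same inequalities. They are therefore at most $\sqrt n\,\sigma$ and $\sqrt{n/(n-1)}\,p$ respectively, each with probability at least $1-\eta$. Finally,

$$\frac1n\sum_kR'_k(w_k)\le\frac1n\sum_kR'_k(J_I)=R_{\rm emp}(\omega_I)-\frac{\xi}{n-1}.$$

Adding the three estimates proves (5). □

***Proof of Theorem 3.*** We extend the data by a ghost sample of size $M$, much larger than a testing set. Lemmas 2–4 show that, for most data sets, the ghost sample is unlikely to use up the lead of $J_I$ over a given rival. A large $g_k$ then means that a small testing set outweighs a large ghost sample. Lemma 5 shows that this is unlikely, by a variant of the permutation argument of Vapnik and Chervonenkis (1971).

The first step bounds the rate at which $J_t$ changes, giving more weight to short jumps. The idea of letting logarithms of volumes telescope across scales comes from random metric partitions (Fakcharoenphol et al., 2004; Mendel and Naor, 2007).

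**Lemma 2.** *For $t\ge2$,*

$$E\Big[\mathbf 1\{J_{t-1}\ne J_t\}\sqrt{\min\{t,\,1/\delta_{J_{t-1}J_t}\}}\Big]\le\frac{6L}{\sqrt t}.$$

*Proof.* A change from $J_{t-1}=i$ to $J_t=j\neq i$ forces $Q_i(\mathbf z_t)=1$ and $Q_j(\mathbf z_t)=0$. So Lemma 1 gives

$$P(J_{t-1}\ne J_t)\le\sqrt{L/t}. \tag{6}$$

For $\beta\ge0$ define

$$Z_j(\beta)=\sum_le^{-\beta\delta_{jl}},\qquad \pi_{\beta,j}(l)=\frac{e^{-\beta\delta_{jl}}}{Z_j(\beta)},\qquad u_{\beta,j}(\mathbf z)=\sum_l\pi_{\beta,j}(l)\,|f_{jl}(\mathbf z)|,$$

$$v_j(\mathbf z)=(2Q_j(\mathbf z)-1)\int_0^t\beta^{-1/2}u_{\beta,j}(\mathbf z)\,d\beta.$$

Since $0\le u_{\beta,j}\le1$ and $\beta^{-1/2}$ decreases, we have $v_j^2\le4\int_0^tu_{\beta,j}\,d\beta\le4t$. Moreover $Eu_{\beta,j}=-(\ln Z_j)'(\beta)$ and $1\le Z_j\le N$. Thus

$$|v_j|\le2\sqrt t,\qquad Ev_j^2\le4L. \tag{7}$$

Fix $i$ and $j$. If $Z_i(\beta)\le Z_j(\beta)$, the triangle inequality gives $\pi_{\beta,i}\ge e^{-\beta\delta_{ij}}\pi_{\beta,j}$. Otherwise the same holds with $i$ and $j$ exchanged. In both cases $\sum_l\min\{\pi_{\beta,i}(l),\pi_{\beta,j}(l)\}\ge e^{-\beta\delta_{ij}}$.

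Suppose that $Q_i(\mathbf z)=1$ and $Q_j(\mathbf z)=0$. Every $Q_l$ disagrees at $\mathbf z$ with one of the two, so $u_{\beta,i}(\mathbf z)+u_{\beta,j}(\mathbf z)\ge e^{-\beta\delta_{ij}}$. With $a=\min\{t,1/\delta_{ij}\}$ we get

$$v_i(\mathbf z)-v_j(\mathbf z)\ge\int_0^a\beta^{-1/2}(1-\beta\delta_{ij})\,d\beta\ge\tfrac43\sqrt a. \tag{8}$$

Write $\bar v_j=Ev_j$. Independence and symmetry give

$$E\big[v_{J_{t-1}}(\mathbf z_t)-v_{J_t}(\mathbf z_t)\big]=E\big[\bar v_{J_{t-1}}-\bar v_{J_t}\big]+E\big[\bar v_{J_t}-S_t(v_{J_t})/t\big].$$

By (6) and (7), the first term on the right is at most $4L/\sqrt t$. For the second, take $\lambda=1/(2\sqrt t)$. From (7) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$, we get $E\exp(\lambda(t\bar v_j-S_t(v_j)))\le e^L$. By (F1) the second term is also at most $4L/\sqrt t$. Comparing with (8) proves the lemma. □

**Lemma 3.** *For all integers $t,M\ge1$, $\ P(J_{t+M}\ne J_t)\le40L\sqrt{M/t}$.*

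*Proof.* We may assume $t\ge1600L^2M$. Call $(i,j)$ *$M$-separated* if $\mu_{ij}>\sqrt{\delta_{ij}/M}$. Let $\mathcal E_{t,M}$ be the event that $S_s(f_{ij})\le s\mu_{ij}/2$ for some such pair and some $s\ge t$.

For a separated pair and $\lambda=\mu/(4\delta)$,

$$Ee^{-\lambda(f-\mu/2)}\le e^{-\lambda\mu/2+\lambda^2\delta}\le e^{-1/(16M)}.$$

The maximal inequality for nonnegative supermartingales, started at time $t$, and the assumption on $t$ give

$$P(\mathcal E_{t,M})\le N^2e^{-t/(16M)}\le\sqrt{M/t}. \tag{9}$$

Next take a pair with $\delta>0$ that is not separated, and let $1\le r\le M$. Let $q_r$ be the probability that a walk from $0$ with steps distributed as $f$ stays nonnegative for $r-1$ steps. If $\mu\ge0$, then (F3) gives

$$P(f=1)\,q_r=E(X_r)_+/r\le\mu+\tfrac12\sqrt{\delta/r}.$$

Since $P(f=1)\ge\delta/2$ and $\mu\le\sqrt{\delta/r}$, we obtain $q_r\le3/\sqrt{r\delta}$. If $\mu<0$, the same bound follows by comparison with the symmetric walk with the same $\delta$.

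If $J_{t+M}\ne J_t$, there is a last time $s\in(t,t+M]$ at which the minimizer changes, say from $i$ to $j$. Since $S_{s-1}(f_{ij})\le0$, outside $\mathcal E_{t,M}$ this pair is not separated. The sum $S_\cdot(f_{ij})$ rises by one at time $s$. It cannot return to its previous value by time $t+M$, because $i$ would then again be preferred to $j$.

Put $r=t+M-s+1\le s$. Given the first $s$ points, for a non-separated pair, the probability of no return is at most

$$\min\{1,3/\sqrt{r\delta_{ij}}\}\le3r^{-1/2}\sqrt{\min\{s,1/\delta_{ij}\}}.$$

Summing over $s$ and using Lemma 2,

$$P(J_{t+M}\ne J_t)\le\sqrt{M/t}+\sum_{r=1}^M\frac{18L}{\sqrt{rt}}\le40L\sqrt{M/t}.\qquad\square$$

**Lemma 4.** *Let $\mathcal H_{t,M}$ be the event that, for every $i$,*

$$M\delta_{iJ_t}+M^2\mu_{iJ_t}^2\le\tfrac1{16}\max\{1,S_t(f_{iJ_t})\}^2. \tag{10}$$

*Then $P(\mathcal H_{t,M}^c)\le KL\sqrt{M/t}$ for all integers $t,M\ge1$.*

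*Proof.* Put $M^*=10^6M$. We may assume $t\ge1600L^2M^*$. If $(i,J_t)$ is $M^*$-separated, the left side of (10) is at most $(10^6+1)M^2\mu^2\le(t\mu/2)^2/16$. A violation of (10) by such an $i$ therefore implies $\mathcal E_{t,M^*}$.

Now condition on the first $t$ points, and suppose that a pair $(i,J_t)$ that is not $M^*$-separated violates (10). Let $y=\max\{1,S_t(f)\}$, and let $X$ be the sum of $f$ over the next $M^*$ points. We claim that $P(X<-y)\ge1/10$.

- Suppose $M\delta>y^2/32$. By comparison with the symmetric walk we may assume $\mu\ge0$. Then $EX\le\sqrt{M^*\delta}$ and $\operatorname{Var}X\ge(M^*-1)\delta\ge(176y)^2$. Also $E|f-\mu|^3\le2\operatorname{Var}f$. The Berry–Esseen inequality gives $P(X<-y)\ge\Phi(-1.01)-2/176>1/10$, where $\Phi$ is the normal distribution function.
- Suppose $M\delta\le y^2/32$. Then $M^2\mu^2>y^2/32\ge M\delta$. As the pair is not separated, $\mu<0$. Hence $EX<-10^5y$ and $\operatorname{Var}X\le10^6y^2$, and Chebyshev's inequality gives the claim.

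If $X<-y$, then $J_{t+M^*}\ne J_t$. Therefore

$$P(\mathcal H_{t,M}^c)\le P(\mathcal E_{t,M^*})+10\,P(J_{t+M^*}\ne J_t),$$

and (9) and Lemma 3 apply. □

**Lemma 5.** *Let $a_1,\dots,a_{m+M}\in\{-1,0,1\}$ have sum $Y\ge1$. Let $T$ be a uniformly random set of $m$ indices, and suppose that $\rho=m/(m+M)\le1/8$. Then*

$$P\Big(\sum_{s\in T}a_s\ge\tfrac23Y,\ \ \sum_{s\notin T}|a_s|\le Y^2\Big)\le K\rho\,e^{-c\min\{Y,1/\rho\}}. \tag{11}$$

*Proof.* Put $D=\sum_s|a_s|$. If $D>2Y^2$, the event forces $T$ to contain at least $r=\lceil D/2\rceil\ge Y$ of the $D$ nonzero entries. This has probability at most $2^D\rho^r\le(4\rho)^r\le8\rho\,2^{-Y}$.

If $D\le2Y^2$, put $X=\sum_{s\in T}a_s$. By (F2), $Ee^{\lambda X}\le\exp(\rho\lambda Y+\rho\lambda^2D)$ for $|\lambda|\le1$. Take $y=\min\{Y,1/(9\rho)\}$ and $\lambda=y/Y$. Then

$$E\cosh(\lambda X)\le\cosh(\rho y)\,e^{2\rho y^2}\le e^{3\rho y^2}\le1+3\rho y^2e^{y/3}.$$

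Markov's inequality for $\cosh(\lambda X)-1$ gives

$$P\big(X\ge\tfrac23Y\big)\le\frac{3\rho y^2e^{y/3}}{\cosh(2y/3)-1}\le K\rho\,e^{-y/4}.\qquad\square$$

We now return to cross-validation.

*Choice of the ghost sample.* Let $\kappa\in(0,1)$ be a small absolute constant. If $n\le16\nu/\kappa$, then $\Psi_3\ge\Psi_2$ for $K_0$ large, and Theorem 2 applies. Otherwise put

$$M=\lfloor\kappa I/\nu\rfloor,\qquad\theta=L\sqrt{M/I},\qquad\rho=\frac m{m+M},\qquad b=1/\rho.$$

Then $M\ge\kappa I/(2\nu)\ge8m$, $\ \theta\le\sqrt\kappa\,\eta$ and $b\ge\kappa n/(2\nu)$. Define

$$\mathcal G=\mathcal H_{I,M}\cap\big\{P(J_{I+M}\ne J_I\mid\mathbf z_1,\dots,\mathbf z_I)\le\tfrac14\big\}.$$

Lemmas 3 and 4 give $P(\mathcal G^c)\le K\theta$, with $K$ independent of $\kappa$. Fix $\kappa$ so that $P(\mathcal G^c)\le\eta/3$. The event $\mathcal G$ does not depend on the order of the data, so it is the same for all folds.

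*A single fold.* Relabel the data so that $T=\{I'+1,\dots,I\}$, and write $w$ and $g$ for $w_k$ and $g_k$. For $I'<s\le I+M$ put $a_s=f_{wJ_{I+M}}(\mathbf z_s)$, and let $Y=\sum_sa_s$. Let $\mathcal W$ be the event that $Y\ge1$ and both conditions inside the probability in (11) hold.

Condition on the data and on $w$, and suppose that $\mathcal G$ holds and $g\ge1$. Put $f=f_{wJ_I}$. Lemma 1 gives $g\ge S_I(f)$, so (10) gives $M\delta+M^2\mu^2\le g^2/16$. By Markov's inequality and the definition of $\mathcal G$, each of the statements

$$\Big|\sum_{s=I+1}^{I+M}f(\mathbf z_s)\Big|\le\frac g2,\qquad\sum_{s=I+1}^{I+M}|f(\mathbf z_s)|\le\frac{g^2}4,\qquad J_{I+M}=J_I$$

fails with probability at most $1/4$. When all three hold, we have $g/2\le Y\le3g/2$, and $\mathcal W$ occurs. So for every nondecreasing $\varphi$ with $\varphi(0)=0$,

$$E[\varphi(g)\mathbf 1_{\mathcal G}]\le4E[\varphi(2Y)\mathbf 1_{\mathcal W}].$$

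Now condition instead on the training data, on $w$, and on the unordered collection of testing and ghost points. This fixes $J_{I+M}$ and $Y$, while the testing points form a uniformly random subset of the collection. Lemma 5 therefore applies with no union bound over functions, and

$$E[\varphi(g)\mathbf 1_{\mathcal G}]\le K\rho\,E\big[\varphi(2Y)\,e^{-c\min\{Y,b\}}\big]. \tag{12}$$

We need two facts about $Y$:

$$\rho\,EY\le m\eta\Psi_2,\qquad P(Y\ge1)\le K\theta. \tag{13}$$

The first is Lemma 1. For the second, $Y\ge1$ requires either that $J_{I+M}\ne J_{I'}$, or that $Q_w$ and $Q_{J_{I'}}$ disagree at one of the $m+M\le2M$ testing and ghost points. The former has probability at most $80\theta$, by Lemma 3.

For the latter, put $\Delta=\delta_{wJ_{I'}}$ and let $0<x\le1$. Since $S_{I'}(f_{wJ_{I'}})=0$, the event $\Delta>x$ excludes $\mathcal H_{I',\lceil1/x\rceil}$. Lemma 4 gives $P(\Delta>x)\le KL/\sqrt{xI}$. So a disagreement has probability at most

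$$E\min\{1,2M\Delta\}=2M\int_0^{1/(2M)}P(\Delta>x)\,dx\le K\theta,$$

which proves (13).

Apply (12) and (13) with $\varphi(x)$ equal to $\min\{x,b\}$, $x\mathbf 1\{x>b\}$ and $\mathbf 1\{x>b\}$ in turn:

$$E[\min\{g,b\}\mathbf 1_{\mathcal G}]\le K\rho\theta, \tag{14}$$

$$E[g\mathbf 1\{g>b\}\mathbf 1_{\mathcal G}]\le Km\eta\Psi_2\,e^{-cb}, \tag{15}$$

$$P(g>b,\ \mathcal G)\le K\rho\theta\,e^{-cb}. \tag{16}$$

*All folds.* We have $G\le G_1+G_2$, where

$$G_1=\frac1I\sum_k\min\{g_k,b\},\qquad G_2=\frac1I\sum_kg_k\mathbf 1\{g_k>b\}.$$

By (14), $E[G_1\mathbf 1_{\mathcal G}]\le K\theta/M\le K\eta\nu/I$. By (15), $E[G_2\mathbf 1_{\mathcal G}]\le K\eta\Psi_2e^{-cn/\nu}$. Markov's inequality gives

$$P(G_1>K\nu/I,\ \mathcal G)\le\eta/3,\qquad P(G_2>K\Psi_2e^{-cn/\nu},\ \mathcal G)\le\eta/3.$$

If $n>K_0\nu\ln(e\nu)$, we replace the second estimate by a stronger one. Since $n\rho\le I/M\le K\nu$, inequality (16) gives, for $K_0$ large,

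$$P(G_2>0,\ \mathcal G)\le K\nu\eta\,e^{-cn/\nu}\le\eta/3.$$

Adding $P(\mathcal G^c)\le\eta/3$ proves Theorem 3. □

Two consequences concern the classical scheme with $n>K_0\nu\ln(e\nu)$. Each holds with probability at least $1-\eta$.

First, $V-p$ predicts $C$ to within $\varepsilon^*$ as soon as $I\ge K_0\nu/\varepsilon^*$. The sample sizes obtained from (1) or (2) are quadratic in $1/\varepsilon^*$.

Second, consider a nested structure whose largest set has $N$ functions. Apply $G\ge0$ to every set and Theorem 3 to the largest. It follows that cross-validation selects a set whose training error is within $K_0\nu/I$ of the smallest one. So it imposes no complexity penalty of order $1/\sqrt I$, unlike Structural Risk Minimization.

### 2.2 Regression Estimation Learning Task

The proof of Theorem 2 uses only that the functions take values in $[0,1]$. For $0\le Q_j\le B$, inequality (4) therefore holds with $\Psi=\min\{\Psi_1,\Psi_2\}$, after multiplying $p$, $\sigma$ and $\Psi$ by $B$. Theorem 3 does not carry over.

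**Theorem 4.** *If $16\le n\le(N-1)^2/16$ and $I$ is large enough, there are a distribution and $N$ functions with values in $[0,1]$ for which $P(G\ge c/\sqrt I)\ge c$.*

*Proof.* For any loss and any index $i$, the definitions of $J_I$ and $w_k$ give

$$g_k\ge I'\big(R'_k(J_I)-R'_k(i)\big)=\sum_{s\in T_k}f_{iJ_I}(\mathbf z_s)-S_I(f_{iJ_I}). \tag{17}$$

Let $z=\pm1$ with equal probabilities, let $\omega$ range over $N$ equally spaced points from $-1$ to $1$, and put

$$Q(z,\omega)=\tfrac12+\tfrac14\big(\omega^2/\sqrt I-\omega z\big).$$

On a subsample with mean $\bar z$, the empirical risk is $(\omega-x)^2/(4\sqrt I)$ plus a term free of $\omega$, where $x=\sqrt I\,\bar z/2$.

Let $x$ refer to the whole data set and $x_k$ to the $k$-th training set. As $I\to\infty$, the variables $x$ and $x_k-x$ become independent centered normals with variances $1/4$ and $1/(4(n-1))$. So with probability at least $c$, we have $|x|<1/2$ and $1<\sqrt n\,|x_k-x|<2$.

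On that event both $x$ and $x_k$ lie within $1/(4\sqrt n)$ of the grid, and (17) gives

$$g_k\ge\frac{I'}{4\sqrt I}\cdot\frac{9-1}{16n}\ge\frac{\sqrt I}{16n}.$$

The fraction of such folds has mean at least $c$, so it is at least $c/2$ with probability at least $c/2$. □

At a fixed small $\eta$, the rate $1/I$ thus needs at least order $N^2$ folds for real-valued losses. For classification, order $\ln^2N\,\ln\ln N$ folds suffice.

## 3 THE GAP FOR AN INFINITE SET OF APPROXIMATING FUNCTIONS

Any Vapnik bound is $R_{\rm emp}(\omega_I)$ plus a known term, so we state the result for $R_{\rm emp}(\omega_I)$. The usual measurability conditions are assumed.

**Theorem 5.** *Let the set of indicator functions have Vapnik–Chervonenkis dimension $h\ge1$. Put $U=\lceil I^2/\eta\rceil$, and compute $\Psi$ with $N=(U+1)^h$. With probability at least $1-4\eta$,*

$$-\sigma\le C-R_{\rm emp}(\omega_I)\le\sigma+\Psi.$$

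*In the classical scheme the displayed terms $\sigma$ can be omitted.*

*Proof.* Draw $U$ i.i.d. points, and draw the data from them uniformly with replacement. Given the $U$ points, the data are i.i.d., and by Sauer's lemma the functions have at most $N$ distinct restrictions to these points. Theorem 1 allows any tie rule, so it applies conditionally.

The $I$ indices drawn are distinct except with probability at most $I^2/(2U)\le\eta/2$. When they are distinct, the data have the original distribution. The two distributions of the data therefore differ by at most $\eta/2$ in total variation. □

## 4 EXAMPLES — SHARPNESS OF THE BOUNDS

The examples are products of tie-prone problems, in the spirit of the majority rule studied by Nachum et al. (2025).

**Theorem 6.** *There is an absolute constant $c_0>0$ with the following property. Fix $N$, $n$ and $\eta$, and let $I$ be a sufficiently large multiple of $n$. In each case below there are a distribution and $N$ indicator functions for which the inequality holds with probability at least $c_0\eta$, in both schemes and for every tie rule:*

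*(a) $G\ge c_0\sqrt{(L+n)/I}$, if $n\le L/\eta^2$;*

*(b) $G\ge c_0\Psi_2\,e^{-n/(c_0\nu)}$, if $L/\eta^2\le n\le\nu(2+c_0\ln\nu)$;*

*(c) $G\ge c_0\nu/I$, if $n\ge\nu$.*

*Proof.* A point is $\mathbf z=(l,u)$, where $l\in\{1,\dots,d\}$ names a block and $u$ is an independent uniform vector in $\{0,1\}^q$. For $\omega=(j_1,\dots,j_d)\in\{1,\dots,q\}^d$ put $Q(\mathbf z,\omega)=u_{j_l}$. We always have $q^d\le N$, and we fill up the list by repetitions. Empirical risk is minimized separately in each block.

*(b)* Let $l$ be uniform, and take

$$d=\big\lfloor\min\{\log_2N,\ \eta^2n/L\}\big\rfloor,\qquad q=\lfloor N^{1/d}\rfloor,\qquad\epsilon=\frac\eta{\sqrt{dL}},\qquad\tau=\epsilon\sqrt n.$$

Then $d\ge1$, $q\ge2$, $d\ln q\ge L/2$ and $\tau^2\le2\max\{1,n/\nu\}$.

Let $X_{lj}$ be $\sqrt{4d/I}$ times the sum of $u_j-\frac12$ over the data in block $l$. Let $X_{ljk}$ be the part of this sum coming from $T_k$. As $I\to\infty$, these variables converge jointly to a centered normal vector with the following structure:

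- different pairs $(l,j)$ are independent, and $X_{lj}$ has variance $1$;
- the residuals $X_{ljk}-X_{lj}/n$ are independent of $X_{lj}$ and have variance $(n-1)/n^2$;
- residuals of different folds have covariance $0$ in the non-stratified scheme and $-1/n^2$ in the classical one.

The event constructed below is open, so it suffices to bound its probability in the limit.

In a given block, the second smallest $X_{lj}$ is below $-\sqrt{\ln q}$ with probability at least $c$. For a standard normal $W$ and $x>0$, we have $P(W>x+\epsilon\mid W>x)\le e^{-x\epsilon}$. So the two smallest values differ by less than $\epsilon$ with probability at least $c\min\{1,\epsilon\sqrt{\ln q}\}\ge c\eta/d$. With probability at least $c\eta$ this happens in some block, and all $X_{lj}$ are distinct.

Condition on such values $X_{lj}$. Let $i$ differ from $J_I$ by using the runner-up in the first such block. Let $W_k$ be the runner-up's residual minus the winner's residual in fold $k$, scaled to variance one. If $W_k>\tau+1$, then (17) gives

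$$g_k\ge\sqrt{\frac I{4d}}\Big(\frac{W_k}{\sqrt n}-\epsilon\Big)\ge\sqrt{\frac I{4dn}}.$$

Let $Z$ count these folds, and put $\gamma=P(W>\tau+1)\ge ce^{-Kn/\nu}$. For $c_0$ small, the upper limit on $n$ ensures $n\gamma\ge c$. The $W_k$ have nonpositive correlations, so Slepian's inequality gives $EZ^2\le n\gamma+(n\gamma)^2$. By the Paley–Zygmund inequality, $Z\ge n\gamma/2$ with probability at least $c$. In that case

$$G\ge\frac\gamma4\sqrt{\frac n{dI}}\ge\frac\gamma{4\eta}\sqrt{\frac LI}.$$

*(a)* If $n\ge16L$, apply (b) with $\eta$ replaced by $\sqrt{L/n}\ge\eta$.

If $n<16L$, take $d=1$ and $q=N$. All true risks equal $\frac12$, so $EC=\frac12$, while $E\xi=0$. The expected maximum of $N$ independent standard normals is at least $c\sqrt L$. Hence, for large $I$,

$$EG=E\big[\tfrac12-R_{\rm emp}(\omega_I)\big]\ge c\sqrt{L/I}.$$

The second moments of $C-\frac12$, $\xi$ and $\frac12-R_{\rm emp}(\omega_I)$ are at most $n/(4I)$, $1/(4I)$ and $KL/I$. So $EG^2\le KL/I$, and the Paley–Zygmund inequality applies.

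*(c)* Take $q=2$ and $d=\lfloor\log_2N\rfloor$. Give each block probability $4\nu/I$, and put the remaining mass on a point where all functions vanish. As $I\to\infty$, the numbers of points with $u=(1,0)$ and $u=(0,1)$ in the blocks become independent Poisson variables with mean $\nu$.

By Stirling's formula, the two counts in a given block share a value $a\in[\nu/2,2\nu]$ with probability at least $c/\sqrt\nu$. As $d\ge L/2$, some block has such a tie with probability at least $c\eta$.

Condition on such data, taken in random order. Let $Z$ count the testing sets that contain exactly one of these $2a$ points, with $J_I$ correct on that point. Inequality (17), applied to the tied rival, gives $IG\ge Z$. Since $a\le2n$,

$$EZ\longrightarrow a(1-1/n)^{2a-1}\ge a/256.$$

Also $Z$ is at most the total number of times that $a$ given points are tested, so $EZ^2\le a^2+a$. The Paley–Zygmund inequality gives $Z\ge c\nu$ with probability at least $c$. □

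In the non-stratified scheme, the additional term of order $1/\sqrt I$ in (4) is also unavoidable. If all functions coincide and have risk $\frac12$, then $\sqrt I\,\xi$ is asymptotically normal with variance $(n-1)/(4n)$.

## 5 SUMMARY

The cross-validation result equals the known quantity $V-p$, plus the splitting noise $\xi$, plus the retraining term $G\ge0$. For $N$ classifiers, large $I$ and failure probability of order $\eta$, Theorems 2, 3 and 6 give the worst-case size of $G$, with $\nu=(\ln N/\eta)^2$:

| Number of folds | Worst-case order of $G$ |
|---|---|
| $n\le\eta^{-2}\ln N$ | $\sqrt{(\ln N+n)/I}$, up to a factor $\sqrt{\ln(1/\eta)}$ |
| $\eta^{-2}\ln N\le n\le\nu$ | $\eta^{-1}\sqrt{\ln N/I}$ |
| $\nu\le n\le c_0\nu\ln\nu$ | $\eta^{-1}\sqrt{\ln N/I}\;e^{-\Theta(n/\nu)}$ |
| $n>K_0\nu\ln(e\nu)$ | $\nu/I$ |

The growth with $\sqrt n$ seen in (1) is therefore real only in the first range. After it the gap levels off, decays exponentially, and finally amounts to a number of errors that does not grow with the sample.

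The bounds of Theorem 1 hold for every sample size. We have not determined the best constants or the exact dependence on $\eta$ in the first row, and we do not claim that Theorem 5 is optimal for infinite sets.

## REFERENCES

Caponnetto, A. and Rakhlin, A. (2006). Stability properties of empirical risk minimization over Donsker classes. *Journal of Machine Learning Research*, 7:2565–2583.

Cornec, M. (2010). Concentration inequalities of the cross-validation estimator for empirical risk minimiser. arXiv:1011.0096.

Fakcharoenphol, J., Rao, S., and Talwar, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3):485–497.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 11:1427–1453.

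Klęsk, P. (2011). A relationship between cross-validation and Vapnik bounds on generalization of learning machines. In *Proceedings of ICAART 2011*, pages 5–17.

Mendel, M. and Naor, A. (2007). Ramsey partitions and proximity data structures. *Journal of the European Mathematical Society*, 9(2):253–275.

Nachum, I., Urbanke, R., and Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

Nachum, I., Urbanke, R., and Weinberger, T. (2026). Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.

Takács, L. (1967). *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, New York.

Vapnik, V. and Chervonenkis, A. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280.
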